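# Almost everywhere convergent splitting algorithms for nonexpansive mappings in $L_2$ and their limits for bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit splitting algorithm that converges almost everywhere and in norm to a common fixed point of finitely many nonexpansive mappings of a space $L_2$, whenever such a point exists. No order preservation, compactness or error bound is assumed. The algorithm combines Mann–Krasnoselskii steps with projections onto rectangles, whose number may grow arbitrarily slowly. Its iterates satisfy a maximal inequality of Doob type. For a strongly monotone equilibrium problem with Lipschitz gradient over the common fixed points, a variant converges almost everywhere to a feasible point within any prescribed distance of the solution. This distance cannot be made zero: no deterministic method based on evaluations of the mapping converges almost everywhere to the minimum-norm fixed point of every affine nonexpansive mapping of $L_2[0,1]$ that has a fixed point. Under a local Hölder error bound an exact solution is obtained, even for monotone nonsmooth bifunctions.

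**Keywords.** Bilevel Equilibria, Splitting Algorithm, Nonexpansive Mapping, Almost Everywhere Convergence, Maximal Inequality

Mathematics Subject Classification: 47H09; 47J26; 65K10; 90C33

## 1 Introduction

Let $\mathcal H=L_2(\Omega)$ be the real Lebesgue space over an arbitrary measure space. Let $T_1,\dots,T_N:\mathcal H\to\mathcal H$ be nonexpansive mappings such that

$$S:=\bigcap_j Fix(T_j)\neq\emptyset,$$

and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. We study the problem

$$\text{Find } x^*\in S:\ f(x^*,y)\ge 0\quad\forall y\in S, \tag{BEF}$$

together with its lower level, the problem of finding a point of $S$.

Convergence in norm is well understood for both problems. The Mann–Krasnoselskii scheme may converge only weakly [12], but it becomes strongly convergent after anchoring [13, 27] or after Haugazeau's modification [5]. For strongly monotone $f$, Duc and Muu [11] solve (BEF) by a strongly convergent algorithm that evaluates each $T_j$ separately. It is related to the hybrid steepest descent and viscosity methods [28, 29].

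In the integral equation treated in [11], as in many applications, the unknown is a function and its values are wanted. Convergence in norm does not ensure that $x^k(\omega)$ converges at a single point $\omega$. Some subsequence converges almost everywhere (a.e.), but selecting it requires information on the error, which is not available in general.

This difficulty is familiar in ergodic theory. For linear $T$, the anchored iterates with weights $1/(k+2)$ are the Cesàro means. They converge a.e. if $T$ is positive [3], and may diverge otherwise [9]. For nonlinear mappings, Krengel [16] showed that the Cesàro means may fail to converge a.e. even when the order is preserved. The nonlinear pointwise theorems of Wittmann [26] and of Lin and Wittmann [19] concern order-preserving mappings that are nonexpansive in $L_1$ and satisfy further conditions. To our knowledge, no method has been shown to converge a.e. for all nonexpansive mappings of $L_2$.

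In this paper we show that such a method exists for the lower level and that none exists for (BEF). More precisely, we prove the following.

1. For arbitrary nonexpansive $T_j$ with $S\ne\emptyset$, an algorithm with one evaluation of each $T_j$ per iteration converges a.e. and in norm to a point of $S$, and
$$\Big\|\sup_{k,l}|x^k-x^l|\Big\|\le 6\,\mathrm{dist}(x^0,S)$$
(Theorem 3.2). The number of functions that it stores tends to infinity as slowly as one wishes.
2. Under the assumptions of [11], for each $\varepsilon>0$ a variant converges a.e. to a point of $S$ within distance $\varepsilon$ of the solution of (BEF) (Theorem 3.3).
3. If a Hölder error bound holds near a solution, another variant converges a.e. to an exact solution. Here $f$ need only be monotone, with the usual convexity and semicontinuity properties (Theorem 3.4).
4. No deterministic method based on evaluations of the mappings achieves $\varepsilon=0$ in item 2, even for the minimum-norm fixed point of one affine mapping of $L_2[0,1]$ (Theorem 4.1). Moreover, item 1 cannot be achieved by a deterministic method whose iterates are linear combinations of residuals (Corollary 4.1).

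The positive results follow from one principle (Theorem 3.1), a pointwise counterpart of the weak-to-strong principle of Bauschke and Combettes [5]. Each step is added to several accumulators, which are truncated at different levels, and the iterate is a weighted sum of them. Every truncation releases energy in proportion to the $L_1$-norm of the part cut off. Persistent pointwise oscillation would therefore cost infinite energy.

A truncated accumulator is the stop operator of hysteresis theory, and weighted sums of stops form the Prandtl–Ishlinskii model. Their energy inequality is classical [8, 15]. Dry friction at one fixed level was used by Adly and Attouch [2] to obtain trajectories of finite length that approach approximate critical points. We use friction pointwise and at all levels, and leave one accumulator untruncated so that the limit is exact. The running extrema in our proof were suggested by the pathwise approach to Doob's inequalities [1]. The negative result uses Menshov's divergent orthogonal series, as does [9], together with the resisting oracle technique [21].

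Section 2 collects the lemmas. Section 3 presents the algorithms and proves their convergence, and Section 4 proves the impossibility theorem. Section 5 treats special cases and a singular integral equation.

## 2 Preliminaries

Absolute values, suprema and inequalities between functions are understood pointwise a.e.

**Definition 2.1.** *The bifunction $f$ is $\beta$-strongly monotone, with $\beta>0$, if $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y$. It is monotone if this holds with $\beta=0$.*

**Definition 2.2.** *Let $\{x^k\}\subset\mathcal H$.*

*(i) The sequence converges in order to $\bar x$ if $x^k\to\bar x$ a.e. and $\sup_k|x^k|\in\mathcal H$.*

*(ii) Its number of $\delta$-jumps $J_\delta(\omega)$ is the supremum of all $n$ for which there are indices $k_1<l_1\le k_2<\dots\le k_n<l_n$ with $|x^{l_j}(\omega)-x^{k_j}(\omega)|>\delta$ for every $j$.*

*(iii) It has finite $p$-variation at $\omega$ if the sums $\sum_j|x^{k_{j+1}}(\omega)-x^{k_j}(\omega)|^p$ are bounded over all increasing sequences $\{k_j\}$.*

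By dominated convergence, convergence in order implies strong convergence.

We fix weights $\mu_j>0$ with $\sum_j\mu_j=1$ and put $T:=\sum_j\mu_jT_j$. We shall use the elementary implication

$$\|u-y\|\le\|x-y\|\ \Longrightarrow\ 2\langle x-u,x-y\rangle\ge\|x-u\|^2. \tag{1}$$

The first two lemmas are known.

**Lemma 2.1.** ([11, Lemma 2.3]) *The mapping $T$ is nonexpansive and $Fix(T)=S$.*

**Lemma 2.2.** ([11, Theorem 3.1]; see also [28]) *Let $f$ be $\beta$-strongly monotone, upper semicontinuous in its first variable, and closed, convex and differentiable in its second. Suppose that $H(x):=\nabla_2f(x,x)$ is $L$-Lipschitz, and let $\alpha>L^2/(2\beta)$. Then, for every $w^0\in\mathcal H$, the sequence*

$$w^{k+1}=\frac1{k+2}\Big(w^k-\frac1\alpha H(w^k)\Big)+\frac{k+1}{k+2}\,T(w^k) \tag{2}$$

*converges strongly to the unique solution of (BEF).*

For a real sequence $\{v^j\}$ we write

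$$\mathrm{osc}_{[k,l]}v:=\max_{k\le j\le l}v^j-\min_{k\le j\le l}v^j.$$

The next lemma lists standard properties of the scalar stop operator.

**Lemma 2.3.** *Let $I\subset\mathbb R$ be a closed interval containing $0$, and let $\{v^k\}_{k\ge t}$ be real numbers. Put $s^t=0$ and*

$$s^{k+1}=P_I(s^k+v^{k+1}-v^k),\qquad c^k=s^k+v^{k+1}-v^k-s^{k+1}.$$

*Then the following hold for $t\le k\le l$.*

*(i) $|s^l-s^k|\le\mathrm{osc}_{[k,l]}v$.*

*(ii) If $I=[0,\infty)$, then $s^k=v^k-\min_{t\le j\le k}v^j$. If $I=(-\infty,0]$, then $s^k=v^k-\max_{t\le j\le k}v^j$.*

*(iii) If $I=[-\rho,\rho]$, then*

$$|s^{k+1}|^2+2\rho|c^k|\le|s^k+v^{k+1}-v^k|^2,\qquad \mathrm{osc}_{[k,l]}v\le2\rho+\sum_{j=k}^{l-1}|c^j|.$$

*Proof.* (i) By symmetry assume $s^l>s^k$. Let $m$ be the last index in $[k,l]$ with $s^m\le s^k$. For $m<j\le l$, the point $s^j$ is not the left endpoint of $I$, so $s^j-s^{j-1}\le v^j-v^{j-1}$. Hence $s^l-s^k\le s^l-s^m\le v^l-v^m$.

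(ii) This follows by induction on $k$.

(iii) We have $s^{k+1}c^k=\rho|c^k|$, and expanding $|s^{k+1}+c^k|^2$ gives the first inequality. The second follows from $v^b-v^a=s^b-s^a+\sum_{j=a}^{b-1}c^j$ for $k\le a\le b\le l$. □

The last lemma is needed only in Section 4.

**Lemma 2.4.** *Let $D$ be a closed subspace of finite codimension in $L_2[0,1]$, and let $\varepsilon>0$. There are orthonormal $\varphi_1,\dots,\varphi_M\in D$ and numbers $a_i$ with $\sum_ia_i^2\le\varepsilon^2$ such that*

$$\max_{n\le M}\Big|\sum_{i\le n}a_i\varphi_i\Big|>3$$

*outside a set of measure at most $\varepsilon$.*

*Proof.* By Menshov's theorem [20] (see also [14]), there is an orthonormal series on $[0,1]$ with square summable coefficients whose partial sums $\Sigma_n$ diverge a.e. Thus $\inf_m\sup_{n>m}|\Sigma_n-\Sigma_m|>0$ a.e. Choose $\eta>0$ such that this function exceeds $3\eta$ outside a set of measure less than $\varepsilon$. Take a tail of the series of norm at most $\varepsilon\eta$. A sufficiently long initial part of this tail, divided by $\eta$, proves the lemma for $D=L_2[0,1]$.

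For general $D$, let $\{u_j\}$ be a basis of $D^\perp$. By Lyapunov's theorem [24, Theorem 5.5], the range of a nonatomic finite-dimensional vector measure is convex. Hence there is a set $A$ with $\int_A\varphi_iu_j=\frac12\int_0^1\varphi_iu_j$ for all $i,j$. Multiply all $\varphi_i$ by the function equal to $1$ on $A$ and to $-1$ elsewhere. The new functions lie in $D$ and retain the other properties. □

## 3 The Algorithms and their Almost Everywhere Convergence

For integers $i\ge-2$ we define intervals $I_i$ and weights $\nu_i$ by

$$I_{-2}=(-\infty,0],\qquad I_{-1}=[0,\infty),\qquad I_0=\mathbb R,\qquad \nu_{-2}=\nu_{-1}=\nu_0=\frac18,$$

$$I_i=[-2^{-i},2^{-i}],\qquad \nu_i=\frac1{8i(i+1)}\qquad(i\ge1).$$

Then $\sum_i\nu_i=\frac12$. Let $P_i$ be the projection of $\mathcal H$ onto the rectangle $\{s:\ s(\omega)\in I_i\text{ a.e.}\}$. It is a pointwise truncation.

The basic algorithm replaces the step $x^{k+1}=x^k-\frac12r^k$. The directions $r^k$ will be specified for each problem.

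**ALGORITHM 1.** Choose a nondecreasing sequence of integers $n_k\ge0$ with $n_k\to\infty$. Take $x^0\in\mathcal H$ and $s_i^0=0$ for all $i$.

At iteration $k$, choose $r^k\in\mathcal H$ and define

$$s_i^{k+1}:=\begin{cases}P_i(s_i^k-r^k),&-2\le i\le n_k,\\ 0,&i>n_k,\end{cases}\qquad\quad x^{k+1}:=x^0+\sum_{i=-2}^{n_k}\nu_is_i^{k+1}. \tag{3}$$

Only $n_k+3$ accumulators are stored. The $i$-th one is first updated at iteration $t_i:=\min\{k:n_k\ge i\}$. For $y\in\mathcal H$ we put

$$\Delta_k(y):=\tfrac12\|r^k\|^2-2\langle r^k,x^k-y\rangle .$$

**Theorem 3.1.** *Suppose that, for some $y\in\mathcal H$,*

$$B:=8\|x^0-y\|^2+\sup_{n\ge0}\sum_{k<n}\Delta_k(y)<\infty. \tag{4}$$

*Then the following hold.*

*(i) The sequence $\{x^k\}$ converges in order, and $\|r^k\|\to0$.*

*(ii) $\big\|\sup_{k,l}|x^k-x^l|\big\|\le2\sqrt B$.*

*(iii) There is a function $K\ge0$ with $\int_\Omega K\le B/2$ such that*

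$$J_{2^{1-i}}\le t_i+4i(i+1)4^iK\qquad\forall i\ge1.$$

*If $n_k=\lfloor\log_4(k+1)\rfloor$, then at almost every point $\{x^k\}$ has finite $p$-variation for every $p>2$.*

*Proof.* Write $v^k:=s_0^k$, so that $v^{k+1}-v^k=-r^k$. At each point of $\Omega$, the sequence $\{s_i^k\}_{k\ge t_i}$ is the one in Lemma 2.3 with $I=I_i$, and $s_i^k=0$ for $k\le t_i$. We denote the corresponding parts cut off by $c_i^k$. The proof has four steps.

*Step 1: An energy inequality.* For any $z\in\mathcal H$ let

$$E_k(z):=\nu_0\|s_0^k-8(z-x^0)\|^2+\sum_{i\ne0}\nu_i\|s_i^k\|^2,\qquad D_k:=\sum_{i=1}^{n_k}\nu_i2^{-i}|c_i^k|.$$

Since $s_i^k=0$ for $i>n_k$, we have

$$x^k-z=\nu_0\big(s_0^k-8(z-x^0)\big)+\sum_{i\ne0,\ i\le n_k}\nu_is_i^k. \tag{5}$$

The definition of $E_0$ and the Cauchy–Schwarz inequality give

$$E_0(z)=8\|x^0-z\|^2,\qquad\|x^k-z\|^2\le\tfrac12E_k(z). \tag{6}$$

For $i=-2,-1$ we have $\|s_i^{k+1}\|\le\|s_i^k-r^k\|$. For $1\le i\le n_k$, Lemma 2.3(iii) gives

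$$\|s_i^{k+1}\|^2+2\cdot2^{-i}\int_\Omega|c_i^k|\le\|s_i^k-r^k\|^2.$$

Consequently,

$$E_{k+1}(z)+2\int_\Omega D_k\le\nu_0\|s_0^k-8(z-x^0)-r^k\|^2+\sum_{i\ne0,\ i\le n_k}\nu_i\|s_i^k-r^k\|^2.$$

Expanding the squares and using (5) and $\sum_i\nu_i=\frac12$, we obtain

$$E_{k+1}(z)+2\int_\Omega D_k\le E_k(z)+\Delta_k(z). \tag{7}$$

Note that (6) and (7) do not depend on assumption (4). Now take $z=y$ and put $K:=\sum_kD_k$. Summing (7) gives

$$E_k(y)\le B\quad\forall k,\qquad\int_\Omega K\le\frac B2. \tag{8}$$

*Step 2: The maximal inequality.* By Lemma 2.3(ii), $\mathrm{osc}_{[0,k]}v=s_{-1}^k-s_{-2}^k$. Hence

$$\|\mathrm{osc}_{[0,k]}v\|^2\le2\|s_{-1}^k\|^2+2\|s_{-2}^k\|^2\le16E_k(y)\le16B.$$

By monotone convergence, the function $V:=\sup_{k,l}|v^k-v^l|$ satisfies $\|V\|\le4\sqrt B$.

Lemma 2.3(i) gives $|s_i^l-s_i^k|\le\mathrm{osc}_{[k,l]}v$ for $t_i\le k\le l$. The same bound holds for all $0\le k\le l$, because $s_i^j=0$ for $j\le t_i$. Therefore

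$$|x^l-x^k|\le\tfrac12\,\mathrm{osc}_{[k,l]}v\le\tfrac12V, \tag{9}$$

which proves (ii).

*Step 3: Convergence.* By (8), $K$ is finite a.e. Fix a point at which $K$ and $V$ are finite, and let $i\ge1$. The definition of $K$ and Lemma 2.3(iii) give

$$\sum_{j\ge t_i}|c_i^j|\le8i(i+1)2^iK,\qquad \mathrm{osc}_{[k,l]}v\le2^{1-i}+\sum_{j=k}^{l-1}|c_i^j|\quad(t_i\le k\le l). \tag{10}$$

It follows that $\limsup_{k\to\infty}\sup_{l\ge k}\mathrm{osc}_{[k,l]}v\le2^{1-i}$. Since $i$ is arbitrary, $\{v^k\}$ is a Cauchy sequence at this point, and so is $\{x^k\}$ by (9). Together with (ii), this proves convergence in order. Moreover, $r^k\to0$ a.e. and $|r^k|\le V$, so $\|r^k\|\to0$.

*Step 4: Jumps and variation.* Suppose that $t_i\le k<l$ and $|x^l-x^k|>2^{1-i}$. Then (9) and (10) give $\sum_{j=k}^{l-1}|c_i^j|>2^{1-i}$. By the first inequality in (10), there are at most $4i(i+1)4^iK$ nonoverlapping intervals of this kind. At most $t_i$ further intervals start before $t_i$. This proves the bound on the jumps.

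If $n_k=\lfloor\log_4(k+1)\rfloor$, then $t_i\le4^i$. Sorting the increments by size, we get

$$\sum_j|x^{k_{j+1}}-x^{k_j}|^p\le V^pJ_1+\sum_{i\ge2}2^{(2-i)p}J_{2^{1-i}}.$$

The right-hand side does not depend on $\{k_j\}$ and is finite for $p>2$. □

We first apply the theorem to the lower level of (BEF).

**Theorem 3.2.** *Let $T_1,\dots,T_N$ be nonexpansive with $S\neq\emptyset$, and let $d:=\mathrm{dist}(x^0,S)$. Run Algorithm 1 with*

$$r^k:=x^k-\sum_{j=1}^N\mu_jT_j(x^k). \tag{11}$$

*Then $\{x^k\}$ converges in order, hence a.e. and strongly, to a point of $S$, and*

$$\Big\|\sup_{k,l}|x^k-x^l|\Big\|\le6d,\qquad\sum_{k}\|x^k-T(x^k)\|^2\le16d^2.$$

*Assertion (iii) of Theorem 3.1 holds with $\int_\Omega K\le4d^2$.*

*Proof.* Let $y=P_S(x^0)$. By (1), $\Delta_k(y)\le-\frac12\|r^k\|^2$. Thus (4) holds with $B=8d^2$, and $2\sqrt B\le6d$. Summing (7) gives $\sum_k\|r^k\|^2\le16d^2$. Since $T$ is continuous and $r^k\to0$, the strong limit of $\{x^k\}$ lies in $Fix(T)=S$. □

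**Remark 3.1.** *The range $p>2$ is that of Lépingle's theorem for martingales [17], and the passage from jumps to variation in Step 4 is the usual one [23]. The proof of Theorem 3.2 applies without change to any continuous quasi-nonexpansive mapping $T$ with a fixed point.*

We now turn to the upper level and consider the following conditions.

**Assumption**

(H1) $f(\cdot,y)$ is upper semicontinuous for every $y$.

(H2) $f(x,\cdot)$ is convex and lower semicontinuous for every $x$.

(H3) $f(x,\cdot)$ is differentiable for every $x$, and $H(x)=\nabla_2f(x,x)$ is $L$-Lipschitz.

The next algorithm restarts the previous one whenever the sequence (2) has moved away from the current starting point.

**ALGORITHM 2.** Choose $\varepsilon>0$, $\alpha>L^2/(2\beta)$ and $w^0\in\mathcal H$. Put $a:=x^0:=w^0$ and start Algorithm 1 at $a$, with the directions (11).

At iteration $k$, compute $w^{k+1}$ by (2).

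- If $\|w^{k+1}-a\|\le\varepsilon/7$, let $x^{k+1}$ be the next iterate of the current run of Algorithm 1.
- Otherwise put $a:=x^{k+1}:=w^{k+1}$ and start a new run at $a$, with all accumulators equal to zero.

**Theorem 3.3.** *Let $f$ be $\beta$-strongly monotone and satisfy (H1)–(H3), and let $x^*$ be the solution of (BEF). Then the sequence generated by Algorithm 2 converges in order to a point $\bar x\in S$, and for some $k_0$,*

$$\|\bar x-x^*\|\le\Big\|\sup_{k\ge k_0}|x^k-x^*|\Big\|\le\varepsilon.$$

*Proof.* By Lemma 2.2, $\{w^k\}$ is a Cauchy sequence. Consecutive starting points are terms of this sequence at distance more than $\varepsilon/7$, so there are finitely many of them. Let $a=x^{k_0}$ be the last one. Then $\|w^k-a\|\le\varepsilon/7$ for all $k\ge k_0$, and hence $\mathrm{dist}(a,S)\le\|a-x^*\|\le\varepsilon/7$. Theorem 3.2, applied to the last run, gives convergence in order to a point of $S$ and $\|\sup_{k\ge k_0}|x^k-a|\|\le6\varepsilon/7$. The triangle inequality completes the proof. □

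Under an error bound, no restarts are needed and the limit is exact. By (H2), the finite convex function $f(x,\cdot)$ is continuous. Its subdifferential $\partial_2f(x,x)$ at $x$ is therefore nonempty.

**ALGORITHM 3.** Run Algorithm 1 with

$$r^k:=x^k-T(x^k)+\lambda_kg^k,\qquad g^k\in\partial_2f(x^k,x^k),\qquad\lambda_k:=\frac1{(k+1)\max\{1,\|g^k\|\}}.$$

The normalization of the subgradient is as in [25], and Step 2 below follows the pattern of penalty schemes [4].

**Theorem 3.4.** *Let $f$ be monotone and satisfy (H1) and (H2). Suppose that (BEF) has a solution $x^*$ and that, for some $\kappa,\rho>0$ and $\theta\in(0,1]$,*

$$\mathrm{dist}(z,S)\le\kappa\|z-T(z)\|^\theta\quad\text{whenever }\|z-x^*\|\le\rho. \tag{12}$$

*Then the sequence generated by Algorithm 3, which does not use $\kappa$, $\rho$ or $\theta$, converges in order to a solution of (BEF).*

*Proof.* If $g\in\partial_2f(x,x)$ and $g'\in\partial_2f(y,y)$, then

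$$\langle g-g',y-x\rangle\le f(x,y)+f(y,x)\le0.$$

Thus $x\mapsto\partial_2f(x,x)$ is a monotone operator with domain $\mathcal H$. Such an operator is locally bounded [6]. Since $x^*$ minimizes $f(x^*,\cdot)$ on $S$, there is $g^*\in\partial_2f(x^*,x^*)$ with $\langle g^*,y-x^*\rangle\ge0$ for all $y\in S$.

*Step 1: We find a constant $C$ such that, for all $x$ and all $g\in\partial_2f(x,x)$,*

$$-\langle g,x-x^*\rangle\le C(1+\|x-x^*\|)\,\|x-T(x)\|^{\theta/2}. \tag{13}$$

Put $R=\|x-x^*\|$, $e=\|x-T(x)\|\le2R$, $t=\rho/(\rho+R)$ and $z=x^*+t(x-x^*)$. Then $\|z-x^*\|=tR\le\rho$, and

$$\begin{aligned}\|T(z)-z\|^2&=t\|T(z)-x\|^2+(1-t)\|T(z)-x^*\|^2-t(1-t)R^2\\&\le t\big((1-t)R+e\big)^2+(1-t)t^2R^2-t(1-t)R^2\\&=t\big(2(1-t)Re+e^2\big)\le4\rho e.\end{aligned}$$

Monotonicity, the choice of $g^*$ and (12) now give

$$-\langle g,x-x^*\rangle\le-\frac1t\langle g^*,z-x^*\rangle\le\frac{\|g^*\|}t\,\mathrm{dist}(z,S)\le\Big(1+\frac R\rho\Big)\|g^*\|\,\kappa\,(4\rho e)^{\theta/2}.$$

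This proves (13).

*Step 2: We verify (4).* Put $e_k=\|x^k-T(x^k)\|$. We have $\frac12\|r^k\|^2\le\frac34e_k^2+\frac32(k+1)^{-2}$. By (1), for every $y\in S$,

$$\Delta_k(y)\le-\tfrac14e_k^2+\tfrac32(k+1)^{-2}-2\lambda_k\langle g^k,x^k-y\rangle. \tag{14}$$

Take $y=x^*$ and $q=4/(4-\theta)\in(1,2)$. By (13) and Young's inequality with exponents $4/\theta$ and $q$, the last term of (14) is at most

$$\tfrac14e_k^2+C_1(k+1)^{-q}(1+\|x^k-x^*\|)^q$$

for some constant $C_1$. In view of (6), there is a constant $C_2$ with

$$\Delta_k(x^*)\le C_2(k+1)^{-q}\big(1+E_k(x^*)\big). \tag{15}$$

Then (7) gives

$$1+E_{k+1}(x^*)\le\big(1+C_2(k+1)^{-q}\big)\big(1+E_k(x^*)\big).$$

Hence $\{E_k(x^*)\}$ is bounded, and (15) implies (4). By Theorem 3.1, $\{x^k\}$ converges in order to some $\bar x$, and $r^k\to0$. Since $\lambda_kg^k\to0$, we get $\bar x\in S$.

*Step 3: We show that $\bar x$ solves (BEF).* Strong convergence and local boundedness imply that $\{g^k\}$ is bounded, so $\sum_k\lambda_k=\infty$. Suppose that $f(\bar x,y)<0$ for some $y\in S$. By (H1), there is $c>0$ such that

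$$\langle g^k,x^k-y\rangle\ge-f(x^k,y)\ge c$$

for all large $k$. Then (14) and (7) force $E_k(y)\to-\infty$, which is impossible. □

## 4 An Obstruction for All Deterministic Methods

In this section $\mathcal H=L_2[0,1]$, $N=1$ and $f(x,y)=\langle x,y-x\rangle$. All assumptions of Theorem 3.3 hold, and (BEF) asks for the minimum-norm fixed point of $T$. Let $\mathcal A$ be the class of affine nonexpansive mappings of $\mathcal H$ that have a fixed point.

A *deterministic method* proceeds as follows. At step $k$ it chooses a query $w^k\in\mathcal H$ as a function of the answers $T(w^0),\dots,T(w^{k-1})$. It then chooses an output $x^k\in\mathcal H$ as a function of $T(w^0),\dots,T(w^k)$. These functions are arbitrary. In particular, the method may use pointwise operations, unlimited memory, and any rule for selecting among its earlier iterates.

**Theorem 4.1.** *Suppose that the outputs of a deterministic method converge in measure to the minimum-norm fixed point for every $T\in\mathcal A$. Then they diverge a.e. for some $T\in\mathcal A$. Consequently, no deterministic method converges a.e. to the minimum-norm fixed point for all $T\in\mathcal A$.*

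*Proof.* We construct $T$ while the method runs, by adding linear equations that its earlier queries cannot detect.

*Step 1: Mappings defined by equations.* Let $\hat{\mathcal H}=\mathcal H\times\mathbb R$ and $\hat x=(x,1)$. We regard a vector $e\in\hat{\mathcal H}$ as the equation $\langle e,\hat x\rangle=0$. To a finite or infinite list of vectors $e_m=(b_m,\gamma_m)$, $m\ge1$, we associate

$$T(x)=x-\sum_m\eta_m\langle e_m,\hat x\rangle b_m,\qquad\eta_m=\frac{2^{-m}}{1+\|e_m\|^2}. \tag{16}$$

The linear part of $I-T$ is self-adjoint and lies between $0$ and $I$. So $T$ is affine and nonexpansive. If $y$ solves all the equations, then

$$\langle x-T(x),x-y\rangle=\sum_m\eta_m\langle e_m,\hat x\rangle^2.$$

Hence, for a consistent list, $T\in\mathcal A$ and $Fix(T)$ is the solution set of the list.

*Step 2: Hiding new equations.* Let $G$ be the span of the current finite list. Let $W$ be the span of the vectors $\hat w$ over all queries $w$ answered so far. Initially both are $\{0\}$. We maintain the property

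$$W\cap G^\perp=\{0\}. \tag{17}$$

It implies that the orthogonal projection onto $W$ maps $G$ onto $W$. Thus for every $e\in\hat{\mathcal H}$ there is $e'\in e+G$ with $e'\perp W$. To *impose* $e$ means to append such an $e'$ to the list. This has the same effect on the solution set as appending $e$. It preserves (17), and it does not change the value of (16) at any query already answered.

Given a new query $w$, a vector $\psi\in\mathcal H$ and a tolerance $\delta'>0$, we *process* $w$ as follows. By (17), the space $Z=(W+\mathbb R\hat w)\cap G^\perp$ has dimension at most one. Choose $e$ with

$$\|e-(\psi,0)\|\le\delta',\qquad Z\cap e^\perp=\{0\}.$$

Impose $e$, answer the query by (16) with the enlarged list, and add $\hat w$ to $W$. Then (17) still holds.

If infinitely many queries are processed in this way, all the answers are values of the mapping defined by the final list. The simulated run is then the run of the method on that mapping.

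*Step 3: One round.* At the start of round $\ell=1,2,\dots$, the list is finite and has a nonempty solution set $p+D$. Here $D$ is a closed subspace of finite codimension, $p\perp D$ and $\|p\|\le2$. For $\ell=1$ we have $p=0$ and $D=\mathcal H$.

Take $\varphi_i$ and $a_i$, $1\le i\le M$, from Lemma 2.4 with $\varepsilon=2^{-\ell}$. Choose an orthonormal sequence $\{\psi_j\}_{j\ge1}\subset D$ orthogonal to all $\varphi_i$. Put

$$p_n=p+\sum_{i\le n}a_i\varphi_i\quad(0\le n\le M),\qquad\tau=\frac{2^{-\ell}}{M+1},$$

and let $\delta>0$ be a small number, to be fixed below.

The round consists of stages $n=0,\dots,M$. A stage with $n\ge1$ begins by imposing the equation $\langle x,\varphi_n\rangle=a_n$. In every stage we then process queries one at a time, using $\psi_j$ and the tolerance $2^{-j}\delta$ for the $j$-th query of the round. The stage ends when a new output satisfies

$$\mathrm{meas}\{|x^k-p_n|>1\}<\tau. \tag{18}$$

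We claim that, for small $\delta$, the list is consistent throughout stage $n$ and its minimum-norm solution $z$ satisfies

$$\|z-p_n\|\le\tau/4. \tag{19}$$

The claim includes the infinite list that arises if the stage never ends.

Indeed, let $\Lambda$ index the equations imposed so far in this round. The solutions are the points $p+\xi$ with $\xi\in D$ and $A\xi=c$, where $A:D\to\ell_2(\Lambda)$. With zero tolerances we would obtain an operator $A_0$ whose rows are orthonormal vectors among the $\varphi_i$ and $\psi_j$. The corresponding right-hand side $c_0$ has the entries $a_1,\dots,a_n$ and zeros. Since $\|\hat p\|\le3$, we have

$$A_0A_0^*=I,\quad A_0^*c_0=p_n-p,\quad\|c_0\|\le1,\quad\|A-A_0\|\le\delta,\quad\|c-c_0\|\le3\delta.$$

For small $\delta$, the operator $AA^*$ is therefore invertible, and $z=p+A^*(AA^*)^{-1}c$. This point differs from $p_n$ by $O(\delta)$, with a constant independent of $\Lambda$ and $n$. We fix $\delta$ so that (19) holds.

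Every stage ends. Otherwise its infinite list would define a mapping in $\mathcal A$, and the outputs would converge in measure to its minimum-norm fixed point $z$. By (19) and Chebyshev's inequality,

$$\mathrm{meas}\{|z-p_n|>1/2\}\le\tau^2/4<\tau.$$

So (18) would hold for large $k$, a contradiction.

By (19), the minimum-norm solution at the end of the round is within $2^{-\ell}+\tau/4\le2^{1-\ell}$ of $p$. Since $\sum_{\ell\ge1}2^{1-\ell}=2$, the bound $\|p\|\le2$ holds in all rounds.

*Step 4: Divergence.* The solution sets at the ends of the rounds form a decreasing sequence of closed convex sets, and each meets the closed ball of radius $2$. By weak compactness they have a common point. Thus the final list defines a mapping $T\in\mathcal A$.

Consider round $\ell$. Remove the exceptional set of Lemma 2.4 and the $M+1$ sets in (18). Their total measure is at most $2^{1-\ell}$. At every remaining point, $|p_n-p_0|>3$ for some $n$, so the outputs that end stages $0$ and $n$ differ there by more than $1$. By the Borel–Cantelli lemma, at almost every point this happens in all but finitely many rounds. Hence $\{x^k\}$ diverges a.e.

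The last assertion of the theorem follows because a.e. convergence on $[0,1]$ implies convergence in measure. □

Call a deterministic method a *span method* if each output $x^k$ lies in the linear span of the residuals $w^j-T(w^j)$, $j\le k$. When started at $0$, the schemes of Mann–Krasnoselskii, Halpern and Haugazeau are span methods. So are their inertial variants and the scheme (2) for the present $f$.

**Corollary 4.1.** *No span method produces, for every $T\in\mathcal A$, a norm-bounded sequence that converges a.e. to a fixed point of $T$.*

*Proof.* Write $Fix(T)=z+D$, where $D$ is a closed subspace and $z\perp D$. By (1), the affine function $y\mapsto\langle w-T(w),w-y\rangle$ is bounded below on $z+D$. Hence $w-T(w)\perp D$ for every $w$, and all outputs lie in $D^\perp$. A bounded sequence in $L_2$ that converges a.e. also converges weakly to the same limit. If this limit is a fixed point, it must be $z$. Such a method would therefore contradict Theorem 4.1. □

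Thus an operation that leaves the span of the residuals, such as the truncation in (3), is necessary for Theorem 3.2.

## 5 Special Cases

Theorems 3.2 and 3.3 require only that the $T_j$ be nonexpansive with a common fixed point. They therefore cover both families of constraints in [11, Section 4]. For a variational inequality with an $\eta_j$-co-coercive operator $F_j$ on a closed convex set $C_j$, take $T_j=P_{C_j}(I-\xi F_j)$ with $0<\xi\le2\eta_j$. For a monotone equilibrium constraint satisfying the conditions of [10], take its resolvent.

Our first corollary concerns Hilbert spaces that are not given as $L_2$ spaces.

**Corollary 5.1.** *Let $\mathcal K$ be a real Hilbert space, $R:\mathcal K\to L_2(\Omega)$ a linear isometry, and $U:\mathcal K\to\mathcal K$ a nonexpansive mapping with a fixed point. Run Algorithm 1 with*

$$u^k:=U(R^*x^k),\qquad r^k:=x^k-Ru^k.$$

*Then $u^k$ converges strongly to some $\bar u\in Fix(U)$, and $Ru^k\to R\bar u$ in order.*

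*Proof.* The mapping $RUR^*$ is nonexpansive, and its fixed point set is $R(Fix(U))$. By Theorem 3.2, $x^k\to R\bar u$ in order for some $\bar u\in Fix(U)$, and $\sum_k|r^k|^2$ is integrable. The latter implies that $r^k\to0$ in order. Hence $Ru^k\to R\bar u$ in order. □

For instance, let $\mathcal K=H_0^1(O)$ on a bounded domain $O$, with the Dirichlet norm, and let $R=\nabla$. Then the gradients of the approximations converge a.e.

Our second corollary shows that a.e. convergence is compatible with the residual bound $O(1/m)$ after $m$ evaluations. This order is optimal for deterministic methods [22]. We use the following result of Lieder [18]. If

$$h^{j+1}=\frac1{j+2}h^0+\frac{j+1}{j+2}T(h^j), \tag{20}$$

then $\|h^j-T(h^j)\|\le2\,\mathrm{dist}(h^0,S)/(j+1)$ for all $j\ge1$.

**Corollary 5.2.** *Let the assumptions of Theorem 3.2 hold. Run Algorithm 1 with $r^k:=x^k-u^k$, where $u^k$ is the result of $2^k$ steps of (20) from $h^0=x^k$. Let $m_k=2^{k+1}-1$ be the total number of evaluations of $T$ used to obtain $u^k$. Then $\{u^k\}$ converges in order to a point of $S$, and*

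$$\|u^k-T(u^k)\|\le\frac{8\,\mathrm{dist}(x^0,S)}{m_k}.$$

*Proof.* Let $y=P_S(x^0)$ and $d=\|x^0-y\|$. Induction in (20) gives $\|u^k-y\|\le\|x^k-y\|$, so $\Delta_k(y)\le-\frac12\|r^k\|^2$ by (1). By Theorem 3.1 and (7), $\{x^k\}$ converges in order and $\sum_k\|r^k\|^2<\infty$. Thus $\{u^k\}$ converges in order to the same limit.

By (6) and (8), $\|x^k-y\|\le2d$. Hence $\|u^k-T(u^k)\|\le4d/(2^k+1)\le8d/m_k$, and the limit lies in $S$. □

**An illustrative example.** We consider a singular analogue of the approximation problem in [11]. Let $F:[0,1]\times\mathbb R\to\mathbb R$ be measurable in its first variable and $1$-Lipschitz in its second, with $F(\cdot,0)\in L_2[0,1]$. Let $g,x^g\in L_2[0,1]$, nonzero $a^i\in L_2[0,1]$ and $\beta_i\in\mathbb R$ be given. The problem is to minimize $\|x-x^g\|$ subject to

$$x(t)=g(t)+\frac1\pi\,\mathrm{p.v.}\!\int_0^1\frac{F(s,x(s))}{t-s}\,ds,\qquad\langle a^i,x\rangle\le\beta_i\quad(i=1,\dots,m).$$

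We assume that the constraints are consistent.

The Hilbert transform is an isometry of $L_2(\mathbb R)$, so the right-hand side of the equation defines a nonexpansive mapping $T_{m+1}$. In general this mapping is not compact, does not preserve order, and does not map bounded functions to bounded functions. Let $T_1,\dots,T_m$ be the projections onto the half-spaces, and put $f(x,y)=\langle x-x^g,y-x\rangle$.

Algorithm 2 uses the integral operator and each half-space separately. By Theorem 3.3, its iterates converge for almost every $t$. The limit satisfies the integral equation and all the inequalities exactly, and it lies within distance $\varepsilon$ of the best approximation.

## 6 Conclusion

Passing the steps of a Fejér-type method through truncated accumulators makes it converge almost everywhere and in norm. This yields such a method for the common fixed points of arbitrary nonexpansive mappings of $L_2$. For strongly monotone bilevel problems satisfying (H1)–(H3), a.e. convergence to a feasible point within any positive tolerance is attainable. No deterministic method attains tolerance zero on the whole class, but a local Hölder error bound restores exactness.

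We have not settled whether a fixed number of accumulators can suffice for a.e. convergence, or whether Theorem 4.1 extends to randomized methods.
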